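# Plurality Is the Only Strategyproof Scoring Rule under Correlated Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Li and Procaccia showed that plurality is strategyproof for Bayesian voters whose beliefs come from the Mallows, Plackett-Luce or Thurstone-Mosteller model. They also proved a partial converse: with three candidates and Mallows dispersion at most 0.988, each other positional scoring rule fails once the electorate is large enough for that rule and that dispersion. We extend the converse to every number of candidates, all three models and all parameter values. For Mallows beliefs we also remove the dependence on the rule and the dispersion. For every $m\ge3$ there is an $n_0(m)$ such that, with $m$ candidates, any $n\ge n_0(m)$ voters and any dispersion in $(0,1)$, plurality is the only strategyproof scoring rule. A single manipulation defeats all the others: exchanging one's second and last choices.

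## 1 Introduction

By the *Gibbard-Satterthwaite Theorem* [5, 13], every onto, nondictatorial voting rule with at least three candidates sometimes rewards a lie. A voter who is uncertain about the other ballots, however, may not know when to lie. This motivates *ordinal Bayesian incentive compatibility (OBIC)*, which asks that honesty be optimal in expectation for every utility function consistent with the voter's ranking.

Halpern, Li and Procaccia [8] studied OBIC for voters who regard ballots as noisy observations of a ground truth. They proved that plurality is OBIC under three standard noise models. Their main negative result concerns three candidates and Mallows noise with dispersion $\varphi\le0.988$. It says that each non-plurality scoring rule fails to be OBIC for sufficiently many voters. They left the case of more candidates open.

The order of quantifiers leaves a second gap. The required number of voters depends on the rule and on $\varphi$. Even for three candidates, it is therefore consistent with their theorem that every electorate, however large, has an OBIC scoring rule other than plurality. This is a real concern, since they show that with three voters, plurality with ties broken by second places is OBIC for confident Mallows beliefs. Is there an electorate size at which plurality actually stands alone?

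**Our contributions.** We first settle the open case. For any number $m\ge3$ of candidates, every non-plurality scoring rule fails to be OBIC in large electorates under every *strictly monotone* noise model (Theorem 1). This class contains the Mallows, Plackett-Luce and Thurstone-Mosteller models with arbitrary parameters.

Our main result (Theorem 2) closes the second gap. Under Mallows beliefs, a number of voters depending on $m$ alone suffices for all scoring vectors and all $\varphi\in(0,1)$ simultaneously. The proofs use no computer search.

This uniformity has two consequences. The characterization holds for voters with an arbitrary prior over $\varphi$. It also extends from scoring rules to all nontrivial anonymous, neutral, consistent and monotone rules.

**Related work.** Majumdar and Sen [10] showed that the Gibbard-Satterthwaite impossibility persists for generic independent beliefs. Bhargava et al. [1] and Bose and Roy [2] study rules that are locally robustly OBIC under positively correlated beliefs. Mandal and Parkes [11] bound the probability of a profitable manipulation under such beliefs, and Lu et al. [9] compute optimal manipulations under distributional beliefs.

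The closest work is [8], and we know of no later strengthening of its negative theorem. We take from it the model, the three-candidate case of our manipulation, and the pairing of terms that differ by a transposition. The symmetrized distribution in Appendix B also appears there, for $m=3$ and $\varphi\le0.1$.

Comparing pivot probabilities on an exponential scale is central to Myerson's analysis of scoring rules in Poisson games [12]. Garg et al. [4] derive large-deviation rates for scoring rules, and Xia [14] estimates probabilities of ties. We need estimates that remain valid when the rule changes with the number of voters.

Finally, plurality has several characterizations that do not involve incentives. Goto [6] gives a recent one which, like our Corollary 2, uses Young's theorem [15].

## 2 Model

**Rankings and scoring rules.** There are $n$ voters and $m\ge3$ candidates, named $1,\dots,m$. Put $N=n-1$ and $M=m!$. Let $\mathcal R$ be the set of rankings, with $\sigma(k)$ the candidate in position $k$. Let $\iota=(1,2,\dots,m)$, and let $d(\sigma)$ be the number of pairs on which $\sigma$ and $\iota$ disagree. We write $\sigma^{xy}$ for $\sigma$ with candidates $x$ and $y$ exchanged.

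A *positional scoring rule* is given by real numbers $s_1\ge\dots\ge s_m$ with $s_1>s_m$. A vote $\sigma$ gives candidate $y$ the score $\mathrm{sc}_y(\sigma)=s_{\sigma^{-1}(y)}$. The highest total wins, and ties are broken uniformly at random. The rule is *plurality* if $s_2=s_m$. We normalize every other rule so that
$$s_1=1+L,\qquad s_2=1,\qquad s_m=0,\qquad L\ge0.$$
Large $L$ means that the rule is close to plurality.

**Beliefs.** A *noise model* is a distribution $p$ on $\mathcal R$ with full support. It describes one vote when the ground truth is $\iota$; other ground truths are obtained by renaming candidates. There are three standard examples.

- *Mallows:* $p(\sigma)\propto\varphi^{d(\sigma)}$, where $0<\varphi<1$.
- *Plackett-Luce:* $p(\sigma)=\prod_k\big(w_{\sigma(k)}/\sum_{l\ge k}w_{\sigma(l)}\big)$, where $w_1>\dots>w_m>0$.
- *Thurstone-Mosteller:* candidates are listed in decreasing order of independent variables $X_y\sim\mathcal N(\mu_y,1)$, where $\mu_1>\dots>\mu_m$.

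A *confident* voter takes their own ranking to be the ground truth, and the other votes to be independent draws from the model. An *unconfident* voter believes that the ground truth is uniformly random and that, given it, all $n$ rankings are independent draws from the model.

A rule is *OBIC* if, conditional on a voter's ranking, reporting that ranking maximizes expected utility for every consistent utility function. In particular, no misreport may increase the probability that the voter's favorite wins. By [8, Theorem 1], plurality is OBIC for both kinds of voter under all three models, for all $m$, $n$ and parameters.

## 3 Burying Is Profitable

Call $p$ *strictly monotone* if its gap
$$\delta=\min\{p(\sigma)-p(\sigma^{xy}) : x<y \text{ and } x \text{ precedes } y \text{ in } \sigma\}$$
is positive. This is a strict form of the classical complete consensus property [3]. We include the standard verification for our three models.

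**Lemma 1.** *The Mallows, Plackett-Luce and Thurstone-Mosteller models are strictly monotone. For Mallows, $\delta\ge(1-\varphi)\min p$.*

*Proof.* Let $x<y$, with $x$ preceding $y$ in $\sigma$. If $k$ candidates lie between $x$ and $y$ both numerically and in $\sigma$, then
$$d(\sigma^{xy})=d(\sigma)+2k+1. \tag{1}$$
This handles Mallows. For Plackett-Luce, the exchange preserves the product of the numerators, decreases no denominator, and increases at least one. For Thurstone-Mosteller, exchanging the values $X_x>X_y$ divides the density by $e^{(\mu_x-\mu_y)(X_x-X_y)}>1$. $\square$

Fix a non-plurality rule. Let $\sigma'$ be $\sigma$ with its second and last entries exchanged, and call reporting $\sigma'$ in place of $\sigma$ *burying*. Let $\Gamma$ be the resulting increase in the probability that the voter's favorite wins. If $\Gamma>0$, the rule is not OBIC.

Rename the candidates so that the ground truth is $\iota$. The other $N$ votes are then independent draws from $p$. The voter's renamed ranking is independent of them and has a law $\pi$. For a confident voter, $\pi$ is the point mass at $\iota$. For an unconfident voter, Bayes' rule gives $\pi=p$, whichever ranking was observed.

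Let $H\in\mathbb Z^{\mathcal R}$ be the histogram of the other votes. For a vector $z\in\mathbb R^{\mathcal R}$ and a function $g$ on $\mathcal R$, write $z(g)=\sum_\sigma z_\sigma g(\sigma)$. The other voters give $y$ the score $S_y=H(\mathrm{sc}_y)$.

We implement tie-breaking by setting $T_y=S_y+\xi_y$. The $\xi_y$ are independent and uniform on $[0,\varepsilon]$, where $\varepsilon<1$ is smaller than every nonzero score difference in an $n$-voter profile. We ignore null events throughout. Define
$$W_{aj}=\{L<T_j-T_a<L+1\},\qquad C_y=\{S_y\ge S_1-L-1\}.$$
For a ranking $\sigma$ with $a$ first and $j$ last, let
$$E(\sigma)=W_{aj}\cap\{T_y+\mathrm{sc}_y(\sigma)<T_a+L+1\text{ for all }y\ne a,j\},\qquad u(\sigma)=\mathbb P[E(\sigma)].$$
This is the event that $a$ wins if the voter reports $\sigma$ and loses if the voter reports $\sigma'$. Finally, put
$$\mathcal R^+=\{\sigma:\sigma(2)<\sigma(m)\},\qquad w(\sigma)=\pi(\sigma)-\pi(\sigma').$$
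For strictly monotone $p$, we have $0\le w\le1$ on $\mathcal R^+$ and $w(\iota)\ge\delta$.

**Lemma 2.** *We have*
$$\Gamma=\sum_{\sigma\in\mathcal R^+}w(\sigma)\big(u(\sigma')-u(\sigma)\big). \tag{2}$$
*If $\sigma=(a,x,\dots,j)\in\mathcal R^+$, then $\max(a,j)\ge3$ and $E(\sigma)\subseteq W_{aj}\cap C_a\cap C_j$. Moreover, $E(\iota')\supseteq W_{12}\setminus\bigcup_{y\ge3}C_y$.*

*Proof.* A voter whose renamed ranking is $\sigma$ gains $u(\sigma')-u(\sigma)$. Pairing $\sigma$ with $\sigma'$ gives (2). If $x<j\le2$, then $x=1$ and $j=2$, so $a\ge3$. On $E(\sigma)$ we have $S_j\ge S_a\ge S_1-L-1$. Lastly, if $y\ge3$ and $C_y$ fails, then $T_y+1<T_1+L+1$. $\square$

We call $w(\sigma)u(\sigma')$ and $w(\sigma)u(\sigma)$ the *gain* and the *loss* of $\sigma$. To compare gains with losses, we need upper and lower bounds with the same polynomial factor. That factor is
$$\kappa=\frac1N\Big(1+\frac{\sqrt N}{1+L}\Big).$$
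Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $m$ and on the stated bounds $\eta$ and $B$. We write $|\cdot|$ for the Euclidean norm and $\mathrm{KL}$ for relative entropy.

**Lemma 3.** *Let $p$ and $q$ give every ranking probability at least $\eta$, and let $a\ne j$.*

*(a) If $|g(\sigma)|\le B$ for all $\sigma$, then $\mathbb P_p[W_{aj},\ H(g)\ge-B]\le C\kappa\,(\mathbb E_pe^g)^N$.*

*(b) Suppose either that $q$ is invariant under exchanging $a$ and $j$, or that $L\le B$ and $\mathbb E_q\mathrm{sc}_a=\mathbb E_q\mathrm{sc}_j$. Then for $N\ge C$,*
$$\mathbb P_p\big[W_{aj},\ |H-Nq|\le2\sqrt N\big]\ge c\kappa\, e^{-N\,\mathrm{KL}(q\|p)}.$$

The proof is in Appendix A. No arithmetic condition on the scores is needed, because changing a single vote can move $S_j-S_a$ by exactly the width of the window $W_{aj}$.

**Lemma 4.** *Let $p\ge\eta$ be strictly monotone, and let $L\le B$. For $N\ge C\delta^{-2}$, we have $u(\iota')>0$ and*
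$$\sum_{\sigma\in\mathcal R^+}u(\sigma)\le Ce^{-c\delta^2N}u(\iota').$$

*Proof.* Let $\Phi_y(\lambda)=\mathbb E_pe^{\lambda(\mathrm{sc}_y-\mathrm{sc}_1)}$. The convex function $\Phi_2$ satisfies $\Phi_2(0)=1$, $\Phi_2'(0)\le-\delta$, and $\Phi_2(\lambda)\ge\eta e^\lambda$ for $\lambda\ge0$. Its minimizer $\lambda$ thus lies in $(0,\log(1/\eta)]$. Since $\Phi_2''$ is bounded there, $\lambda\ge c\delta$. Put $\rho=\Phi_2(\lambda)\le1$. For $y\ge3$,
$$\rho-\Phi_y(\lambda)=\sum_{\sigma:\,2\text{ precedes }y}\big(p(\sigma)-p(\sigma^{2y})\big)e^{-\lambda\mathrm{sc}_1(\sigma)}\big(e^{\lambda\mathrm{sc}_2(\sigma)}-e^{\lambda\mathrm{sc}_y(\sigma)}\big)\ge c\delta^2.$$
Indeed, all terms are nonnegative, and a ranking with $2$ first and $y$ last contributes at least $c\delta\lambda$. Lemma 3(a) now gives
$$\mathbb P[W_{aj}\cap C_y]\le C\kappa\rho^Ne^{-c\delta^2N}\qquad(a\ne j,\ y\ge3).$$

The distribution $q\propto p\,e^{\lambda(\mathrm{sc}_2-\mathrm{sc}_1)}$ gives $1$ and $2$ equal expected scores, and $\mathrm{KL}(q\|p)=-\log\rho$. Hence $\mathbb P[W_{12}]\ge c\kappa\rho^N$ by Lemma 3(b). The two inclusions in Lemma 2 finish the proof. $\square$

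By (2), $\Gamma\ge\delta u(\iota')-\sum_{\sigma\in\mathcal R^+}u(\sigma)$. Lemmas 1 and 4 therefore give our first result.

**Theorem 1.** *Let $f$ be a non-plurality positional scoring rule on $m\ge3$ candidates, and let $p$ be a strictly monotone noise model with gap $\delta$. Under confident or unconfident beliefs, $f$ is not OBIC for any $n\ge C\delta^{-2}\log(2/\delta)$, where $C$ depends only on $m$, $f$ and $\min p$. In particular, this applies to every Mallows, Plackett-Luce and Thurstone-Mosteller model.*

## 4 Only Plurality Is OBIC in Large Electorates

For Mallows beliefs, the threshold can be chosen before both the rule and the dispersion.

**Theorem 2.** *For every $m\ge3$ there is an $n_0(m)$ with the following property. For every $n\ge n_0(m)$ and every $\varphi\in(0,1)$, under confident or unconfident Mallows beliefs, a positional scoring rule is OBIC if and only if it is plurality. Under every other scoring rule, burying strictly increases the probability that the voter's favorite wins.*

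*Proof.* Plurality is OBIC by [8, Theorem 1]. For the converse, we first compute the weights in (2). Let $r_a(x)=x-\mathbf 1[x>a]$ be the numerical rank of $x$ among the candidates other than $a$. For an unconfident voter and $\sigma=(a,x,\dots,j)\in\mathcal R^+$, (1) gives
$$w(\sigma)=p(\sigma)(1-\varphi^{2k-1}),\qquad k=r_a(j)-r_a(x)\le m-2. \tag{3}$$
Hence, for both kinds of voter,
$$0\le w(\sigma)\le w(\iota)\qquad(\sigma\in\mathcal R^+). \tag{4}$$

Suppose that no $n_0(m)$ exists. Then there is a sequence of non-plurality instances with $N\to\infty$ and $\Gamma\le0$, along which the rule and $\varphi$ may vary. Put $t=\log(1/\varphi)$. Pass to a subsequence on which the kind of voter is fixed and each of
$$\varphi,\quad t\sqrt N,\quad L,\quad L/\sqrt N,\quad s_3,\dots,s_m$$
converges, possibly to infinity. Let $\varphi_*=\lim\varphi$ and $s^*=\lim s/(1+L)$.

Suppose that $\varphi_*>0$, $t\sqrt N\to\infty$, and $L$ is bounded. Then $\min p$ is bounded below, and $\delta^2N\to\infty$ by Lemma 1. Lemma 4 and (4) give $\Gamma>0$ eventually. The following lemmas cover all other sequences of this form. They are proved in Appendices B, C and D.

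**Lemma 5.** *If $\varphi_*>0$, $t\sqrt N\to\infty$ and $L\to\infty$, then eventually $\Gamma>0$.*

**Lemma 6.** *If $\varphi_*=0$, then eventually $\Gamma>0$.*

**Lemma 7.** *If $t\sqrt N$ has a finite limit, then eventually $\Gamma>0$.*

Every case contradicts $\Gamma\le0$. $\square$

Some lower bound on $n$ is necessary, as the three-voter example in [8, Appendix E] shows. We now give two consequences of uniformity.

**Corollary 1.** *Theorem 2 holds, with the same $n_0(m)$, when the voter has an arbitrary prior over $\varphi\in(0,1)$ that is independent of the ground truth.*

*Proof.* The marginal law of the voter's ranking does not depend on $\varphi$, so the benefit of any misreport is the prior average of its benefits at fixed $\varphi$. Under plurality these are all nonpositive. Under any other scoring rule, $\Gamma$ is positive for every $\varphi$. $\square$

For the second, consider rules $F$ that choose a nonempty set of winners for every finite electorate. Such a rule is *consistent* if, whenever two disjoint electorates have common winners, these are exactly the winners of their union. It is *monotone* if a winner remains a winner when raised one place in one vote. It is *nontrivial* if it does not always choose all candidates.

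**Corollary 2.** *Let $F$ be nontrivial, anonymous, neutral, consistent and monotone, with ties broken uniformly. If $F$ is OBIC for a single $n\ge n_0(m)$ and a single confident or unconfident Mallows belief, then $F$ is plurality.*

*Proof.* Young's theorem [15] states that an anonymous, neutral and consistent rule is a finite composition of scoring functions. That is, there are $\mathbf s_1,\dots,\mathbf s_m\in\mathbb R^\ell$ such that $F$ chooses the candidates with lexicographically largest total score.

All candidates tie on the profile containing each ranking once. Applying monotonicity there shows that $\mathbf s_k\ge\mathbf s_{k+1}$ lexicographically. If $\mathbf s_2=\mathbf s_m$, nontriviality makes $F$ plurality. Otherwise, weight the $\ell$ coordinates by successive powers of a sufficiently small positive number. This gives a non-plurality scoring rule that agrees with $F$ on all $n$-voter profiles, contradicting Theorem 2. $\square$

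## 5 Discussion

Under Mallows beliefs, OBIC characterizes plurality among scoring rules in every electorate above a size determined by the number of candidates. Our proof uses compactness and gives no explicit value of $n_0(m)$. The true threshold may be small: Borda with three candidates already fails for every $n\ge2$ [8, Theorem 3].

For Plackett-Luce and Thurstone-Mosteller beliefs, our threshold depends on the rule and the parameters, and we do not determine whether it must. It also remains open whether an attractive rule that violates consistency can share plurality's incentive guarantees.

## References

[1] M. Bhargava, D. Majumdar and A. Sen. Incentive-compatible voting rules with positively correlated beliefs. *Theoretical Economics* 10:867–885, 2015.

[2] A. Bose and S. Roy. Correction to "Incentive-compatible voting rules with positively correlated beliefs". *Theoretical Economics* 17:929–942, 2022.

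[3] D. E. Critchlow, M. A. Fligner and J. S. Verducci. Probability models on rankings. *Journal of Mathematical Psychology* 35:294–318, 1991.

[4] N. Garg, L. Gelauff, S. Sakshuwong and A. Goel. Who is in your top three? Optimizing learning in elections with many candidates. arXiv:1906.08160, 2019.

[5] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica* 41:587–601, 1973.

[6] L. Goto. Characterizing the plurality rule via clone invariance. arXiv:2608.18798, 2026.

[7] G. Grimmett. *Percolation*, second edition. Springer, 1999.

[8] D. Halpern, R. Li and A. D. Procaccia. Strategyproof voting under correlated beliefs. *NeurIPS*, 2023.

[9] T. Lu, P. Tang, A. D. Procaccia and C. Boutilier. Bayesian vote manipulation: Optimal strategies and impact on welfare. *UAI*, 2012.

[10] D. Majumdar and A. Sen. Ordinally Bayesian incentive compatible voting rules. *Econometrica* 72:523–540, 2004.

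[11] D. Mandal and D. C. Parkes. Correlated voting. *IJCAI*, 2016.

[12] R. B. Myerson. Comparison of scoring rules in Poisson voting games. *Journal of Economic Theory* 103:219–251, 2002.

[13] M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory* 10:187–217, 1975.

[14] L. Xia. How likely are large elections tied? arXiv:2011.03791, 2020.

[15] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics* 28:824–838, 1975.

# Appendix

## A Proof of Lemma 3

We use two standard multinomial estimates. For $q\ge\eta$ and $z=(H-Nq)/\sqrt N$,
$$\mathbb P_q[H]\le CN^{-(M-1)/2}e^{-c|z|^2}, \tag{5}$$
and, uniformly for bounded $z$,
$$\mathbb P_q[H]=\frac{1+o(1)}{(2\pi N)^{(M-1)/2}\prod_\sigma\sqrt{q_\sigma}}\exp\Big(-\sum_\sigma\frac{z_\sigma^2}{2q_\sigma}\Big). \tag{6}$$
Stirling's formula gives (6). Together with Pinsker's inequality, it gives (5) when all $H_\sigma\ge\eta N/2$. Otherwise $|z|\ge\eta\sqrt N/2$, and (5) follows from $\mathbb P_q[H]\le e^{-N\mathrm{KL}(H/N\|q)}\le e^{-|z|^2/2}$.

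**The window is nearly a lattice.** Put $s^\circ=(1,1,s_3,\dots,s_m)$. Let $U(H)$ and $V(H)$ be the lead of $j$ over $a$ under plurality and under $s^\circ$, respectively. These are linear functions of $H$, and $S_j-S_a=LU+V$.

Choose $\sigma_0=(a,x,\dots,j)$, and a ranking $\sigma_1$ with $x$ first. Writing $\mathbf e_\sigma$ for unit vectors, let
$$b_1=\mathbf e_{\sigma_0'}-\mathbf e_{\sigma_0},\qquad b_2=\mathbf e_{\sigma_1}-\mathbf e_{\sigma_0}.$$
Then $U(b_1)=0$, $V(b_1)=1$ and $U(b_2)=1$. Subtract integer multiples of $b_2$ from the remaining vectors $\mathbf e_\sigma-\mathbf e_{\sigma_0}$ to make $U$ vanish on them. This gives a basis $b_1,\dots,b_{M-1}$ of the integer vectors with sum zero. It does not depend on $s$, and $U(b_i)=0$ for $i\ge3$.

Let $\Lambda$ be the lattice generated by
$$\hat b_2=b_2-(L+V(b_2))b_1,\qquad \hat b_i=b_i-V(b_i)b_1\quad(i\ge3).$$
The function $LU+V$ vanishes on $\Lambda$. Since all $V(b_i)$ are bounded, we have, up to factors depending only on $m$,
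$$\Big|\sum_{i\ge2}k_i\hat b_i\Big|\asymp(1+L)|k_2|+\sum_{i\ge3}|k_i|.$$
Thus a ball of radius $r\ge1$ contains at most $Cr^{M-3}(1+r/(1+L))$ points of $\Lambda$. The ball centered at zero contains at least $cr^{M-3}(1+r/(1+L))$.

Condition on $\xi$, and let $\mathcal H$ be the set of integer vectors with sum $N$ that satisfy $W_{aj}$, allowing negative entries. For almost every $\xi$, each progression $H+\mathbb Zb_1$ of such integer vectors with sum $N$ meets $\mathcal H$ exactly once. Hence, for any $H_0\in\mathcal H$, the map
$$H=H_0+\sum_{i\ge1}k_ib_i\ \longmapsto\ \sum_{i\ge2}k_i\hat b_i \tag{7}$$
is a bijection from $\mathcal H$ to $\Lambda$. The image of $H$ differs from $H-H_0$ by $(LU+V)(H-H_0)\,b_1$, which has norm at most $|b_1|$.

Summing (5) over shells of width $\sqrt N$ now gives
$$\mathbb P_q[W_{aj},\ |z|\ge r\mid\xi]\le C\kappa e^{-cr^2}\qquad(r\ge0). \tag{8}$$

**Part (a).** Take $q\propto pe^g$, whose probabilities are at least $\eta e^{-2B}$. Then $\mathbb P_p[H]=\mathbb P_q[H]\,(\mathbb E_pe^g)^Ne^{-H(g)}$. Apply (8) with $r=0$.

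**Part (b).** We first find $H_0\in\mathcal H$ within $O(1)$ of $Nq$. Round $Nq$ to an integer vector with sum $N$. Under the first hypothesis, $U$ and $V$ are bounded at this vector, and we add a bounded multiple of $b_2$ to make $U=1$. Under either hypothesis, $LU+V-L$ is now bounded, so adding a bounded multiple of $b_1$ reaches $\mathcal H$.

With $g=\log(p/q)$, we have
$$\mathbb P_p[H]=\mathbb P_q[H]\exp\big(-N\,\mathrm{KL}(q\|p)+(H-Nq)(g)\big).$$
Since $\Lambda=-\Lambda$, at least half of the points $v\in\Lambda$ with $|v|\le\sqrt N$ satisfy $v(g)\ge0$. For large $N$, their preimages under (7) are at least $c\kappa N^{(M-1)/2}$ histograms with $|H-Nq|\le2\sqrt N$ and $(H-Nq)(g)\ge-C$. Sum (6) over these histograms and average over $\xi$. $\square$

## B Proof of Lemma 5

Near plurality, we cannot rely on the contest between candidates $1$ and $2$ dominating all others. We show instead that losses involving weak candidates are negligible, and match each remaining loss with a gain.

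Write $[k]=1+\varphi+\dots+\varphi^{k-1}$ and $\beta=2\sqrt\varphi/(1+\varphi)$. Since $\varphi_*>0$, the number $t$ is bounded, $\min p$ is bounded below, and $1-\beta\asymp t^2$.

**The gain of $\iota$.** Let $q(\sigma)=(p(\sigma)+p(\sigma^{12}))/2$. The ratio $q/p$ takes the values $(1+\varphi)/2$ and $(1+\varphi)/(2\varphi)$, each with $q$-probability $1/2$. So $\mathrm{KL}(q\|p)=-\log\beta$.

For $y\ge3$, monotonicity gives $\mathbb E_q(\mathrm{sc}_1-\mathrm{sc}_y)\ge\delta(1+L)$. If $|H-Nq|\le2\sqrt N$, then
$$S_1-S_y\ge(1+L)(\delta N-C\sqrt N)>1+L$$
eventually, since $\delta\sqrt N\to\infty$. Lemmas 2 and 3(b) yield
$$u(\iota')\ge c\kappa\beta^N. \tag{9}$$

**Weak candidates.** Put $G_y=\sum_{i=0}^{y-2}\varphi^{i/2}$. Let $J\in\{2,\dots,m\}$ be the largest index such that
$$(1+\varphi)G_J^2\le[m]\qquad\text{at }\varphi=\varphi_*. \tag{10}$$
We claim that
$$\mathbb P[W_{aj}\cap C_y]=o(\kappa\beta^N)\qquad(a\ne j,\ y>J). \tag{11}$$

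Let $\lambda=t(y-1)/2$ and $\Delta=(\mathrm{sc}_y-\mathrm{sc}_1)/(1+L)$. Let $\Delta_0(\sigma)=\mathbf 1[\sigma(1)=y]-\mathbf 1[\sigma(1)=1]$. A Mallows vote has $y$ first with probability $\varphi^{y-1}/[m]$, so
$$1-\mathbb E_pe^{\lambda\Delta_0}=\frac{(1-\varphi^{(y-1)/2})^2}{[m]}=(1-\beta)\frac{(1+\varphi)G_y^2}{[m]}.$$
As $y>J$, this gives $\mathbb E_pe^{\lambda\Delta_0}\le\beta-\Omega(t^2)$.

The function $\Delta-\Delta_0$ is bounded by $1/(1+L)$ in absolute value and has mean zero under the uniform distribution. Moreover, $p$ is within $O(t)$ of uniform. Expanding the exponentials gives
$$\big|\mathbb E_pe^{\lambda\Delta}-\mathbb E_pe^{\lambda\Delta_0}\big|=O\big(t^2/(1+L)\big)=o(t^2).$$
On $C_y$ we have $H(\lambda\Delta)\ge-\lambda$. Lemma 3(a) and $t^2N\to\infty$ now prove (11).

Call $\sigma\in\mathcal R^+$ *serious* if its first and last entries are both at most $J$. By Lemma 2, (4), (9) and (11), the losses of all other rankings sum to $o(w(\iota)u(\iota'))$. If $J=2$, no ranking is serious and we are done.

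Suppose $J\ge3$. Comparing terms gives
$$(1+\varphi)G_J^2\ge(1+\varphi)\sum_{i,l=0}^{J-2}\varphi^{2(i+(J-1)l)}=[2(J-1)^2].$$
Thus (10) implies $m\ge2(J-1)^2\ge4J-4$. In particular $m>J$, so $\iota$ is not serious. This settles the confident case. Also $\varphi_*>1/2$, because for $\varphi\le1/2$ we have $[m]\le1+2\varphi<(1+\sqrt\varphi)^2\le G_J^2$.

**Matching the serious losses.** Let the voter be unconfident, and let $\sigma=(a,x,\dots,j)$ be serious. Then $r_a(x)<r_a(j)\le J-1$. Define $\bar x\ne a$ by $r_a(\bar x)=m-r_a(x)$, so that $\bar x\ge m-J+2>J$. Put
$$\tilde\sigma=(\sigma^{x\bar x})'=(a,j,\dots,\bar x)\in\mathcal R^+.$$
The map $\sigma\mapsto\tilde\sigma$ is injective, since $a$ and $\bar x$ determine $x$. Its image omits $\iota$, since $\max(a,j)\ge3$.

Passing from $\sigma$ to $\tilde\sigma'=\sigma^{x\bar x}$ can increase only the score of $\bar x$. So on $E(\sigma)\setminus E(\tilde\sigma')$ we have $S_{\bar x}\ge S_a$, and hence $C_{\bar x}$ holds. By (11),
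$$u(\sigma)\le u(\tilde\sigma')+o(\kappa\beta^N). \tag{12}$$

It remains to show that $w(\tilde\sigma)\ge w(\sigma)$. Let $k=r_a(j)-r_a(x)$ and $l=r_a(\bar x)-r_a(j)$; both are positive. In $\sigma$, neither $a$ nor $j$ lies between $x$ and $\bar x$. Thus (1) gives $d(\sigma^{x\bar x})\le d(\sigma)+2(k+l)-3$, and then
$$d(\tilde\sigma)=d(\sigma^{x\bar x})-(2l-1)\le d(\sigma)+2k-2.$$
By (3), it suffices to prove $\varphi^{2k-2}[2l-1]\ge[2k-1]$, or equivalently
$$[2k-1]+[2k-2]\le[2k+2l-3]. \tag{13}$$

This is immediate for $k=1$. If $k\ge2$, then $J\ge k+2\ge4$, so $G_J>2$ at $\varphi_*>1/2$. Also $2k+2l-3=2m-4r_a(x)-3\ge2m-4J+5>m$. Therefore, at $\varphi_*$,
$$[2k-1]+[2k-2]<2[2J-2]\le2(1+\varphi)G_J\le(1+\varphi)G_J^2\le[m]\le[2k+2l-3].$$
The first inequality is strict, so (13) holds eventually.

By (12), each serious loss is covered by the gain of its own $\tilde\sigma\ne\iota$, up to an error $o(w(\iota)\kappa\beta^N)$. Hence $\Gamma\ge(1-o(1))w(\iota)u(\iota')>0$. $\square$

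## C Proof of Lemma 6

Let $\mathrm{sc}^*$ denote scores under $s^*$, and let $\omega=(2,1,3,\dots,m)$. For $y\ge2$, define
$$\gamma_y=\min\{\mathbb E_qd:\ \mathbb E_q(\mathrm{sc}^*_y-\mathrm{sc}^*_1)\ge0\},$$
where $q$ ranges over all distributions on $\mathcal R$. Let $\mathcal Y=\{3,\dots,m\}$ if $s_1^*>s_2^*$, and $\mathcal Y=\{m\}$ otherwise.

**Step 1: $\gamma_2<\gamma_y$ for $y\in\mathcal Y$.** We have $\gamma_y>0$, since the point mass at $\iota$ is infeasible. If $s_1^*=s_2^*$, then $\gamma_2=0$ and we are done.

Otherwise, take an optimal $q$ for $y$ and transform each ranking as follows. If $1$ is first, replace the ranking by $\iota$. If $2$ is first, keep it. In all other cases, exchange $2$ with the first candidate. This never increases $d$, and the new value of $\mathrm{sc}_2^*-\mathrm{sc}_1^*$ is at least the old value of $\mathrm{sc}_y^*-\mathrm{sc}_1^*$.

Feasibility forces $q$ to put mass on rankings of the second or third kind. On the third kind, $d$ strictly decreases. The second kind creates slack in the constraint, which allows us to mix in $\iota$. Either way, $\gamma_2<\gamma_y$.

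**Step 2: a cheap pivotal profile.** Fix $\gamma>\gamma_2$. We claim that eventually some profile of $N$ votes has $H(d)\le\gamma N$, satisfies $L\le S_2-S_1\le L+1$, and lies in no $C_y$ with $y\ge3$.

If $L\to\infty$, then $s^*$ is plurality and $\gamma_2=1/2$. For odd $N$, take $(N+1)/2$ copies of $\omega$ and $(N-1)/2$ copies of $\iota$. For even $N$, use that construction with $N-3$ votes and add three votes beginning $123$, $231$ and $312$. Then $S_2-S_1=L$ and $H(d)=N/2+O(1)$. Also $S_1\ge(N-4)(1+L)/2$, while $S_y\le N+L$ for $y\ge3$. This proves the claim.

If $L$ is bounded, take an optimal $q$ for $\gamma_2$. Under $s^*$ it gives $1$ and $2$ equal expected scores, since otherwise mixing in $\iota$ would lower its cost. No other candidate has a larger expected score. This follows from Step 1 if $s_1^*>s_2^*$; otherwise $q$ is the point mass at $\iota$.

Mix into $q$ a small amount of the uniform distribution on rankings whose top two candidates are $1$ and $2$. Since $s^*_2>s^*_m$, candidates $1$ and $2$ are now tied strictly ahead of the rest, and we can keep $\mathbb E_qd<\gamma$. Rounding $Nq$ gives a profile with $S_2-S_1=o(N)$, with $S_1-S_y=\Omega(N)$ for $y\ge3$, and with $\Omega(N)$ copies of both $\iota$ and $\omega$. Replacing $\iota$ by $\iota'$ lowers $S_2-S_1$ by exactly one, and replacing $\omega$ by $\omega'$ raises it by exactly one. So $o(N)$ replacements put it in $[L,L+1]$, proving the claim.

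On this profile, $E(\iota')$ has probability at least $1/2$ over the tie-breaking. Now choose $\gamma_2<\gamma<\bar\gamma<\min_{y\in\mathcal Y}\gamma_y$. By compactness of the simplex, for $y\in\mathcal Y$, eventually every profile in $C_y$ has $H(d)\ge\bar\gamma N$. There are $M^N$ profiles, with probabilities proportional to $\varphi^{H(d)}$. Hence
$$\mathbb P[C_y]\le2\big(M\varphi^{\bar\gamma-\gamma}\big)^Nu(\iota')=o(u(\iota'))\qquad(y\in\mathcal Y). \tag{14}$$
By Lemma 2 and (4), this proves the lemma if $s_1^*>s_2^*$ or the voter is confident. From now on, the voter is unconfident and $L\to0$. We may assume $L\le1/2$.

**Step 3: candidate $2$ is rarely overtaken.** We show that
$$\mathbb P[C_y,\ S_y>S_2]=o(\mathbb P[C_2])\qquad(y\ge3). \tag{15}$$
Condition on the unordered pair $\{\sigma,\sigma^{2y}\}$ for every vote $\sigma$. This fixes $S_1$. Let $I$ be the set of votes in which $y$ precedes $2$. Each vote belongs to $I$ independently, with probability at most $\varphi$. The event $A=C_y\cap\{S_y>S_2\}$ is increasing in $I$.

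Let $\alpha$ be the probability of $A$ when $I$ is a uniformly random subset. By symmetry $\alpha\le1/2$. For uniform $I$, the events $C_y$ and $C_2$ are equally likely. Since $C_2$ is decreasing in $I$, it follows that $\alpha$ is at most the actual conditional probability of $C_2$.

We now use a standard device from percolation (see [7, Chapter 2]). If $\varphi\le2^{-k}$, then $I$ is stochastically dominated by the intersection of $k$ independent uniform subsets. If that intersection lies in $A$, so do all $k$ subsets. The conditional probability of $A$ is therefore at most $\alpha^k\le2^{1-k}\alpha$. Averaging over the conditioning and letting $k\to\infty$ proves (15).

**Step 4: the window is rarely overshot.** Put $X=S_1-S_2$. We show that
$$\mathbb P[X<L]=o\big(\mathbb P[L\le X\le L+1]\big). \tag{16}$$
Let $\chi=\mathrm{sc}_1-\mathrm{sc}_2$. Then $|\chi|\le L+1$, $\chi(\iota)=L$ and $\chi(\omega)=-L$. A *move* $\sigma\to\tau$ replaces one vote $\sigma$ by $\tau\ne\sigma$. It multiplies the probability of the histogram by
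$$\frac{H_\sigma}{H_\tau+1}\cdot\frac{p(\tau)}{p(\sigma)}.$$
Call the move *safe* if $\chi(\tau)-\chi(\sigma)\le1$. All moves into $\omega$ and all moves out of $\iota$ are safe. So is $\sigma\to\iota$ when $\sigma=\omega$ or $\chi(\sigma)\ge0$.

We claim that, for small $\varphi$, every histogram with $X<L$ has a safe move with multiplier at least $K=(4\varphi)^{-1/3}$. There are three cases.

1. Suppose $H_\iota=H_\omega=0$. Take any vote. Move it to $\iota$ if it ranks $1$ above $2$, and to $\omega$ otherwise. The multiplier is at least $1/\varphi$.

2. Suppose $H_\omega\ge\max(H_\iota,1)$. Then $\omega\to\iota$ has multiplier at least $1/(2\varphi)$.

3. Suppose $H_\iota>H_\omega$. These two types contribute at least $L$ to $X$, so the other types contribute a negative amount. Hence some $\sigma\ne\omega$ has $\chi(\sigma)<0$ and $H_\sigma>H_{\sigma^{12}}$. If $H_\omega=0$, then $\sigma\to\omega$ has multiplier at least $1/\varphi$. Otherwise, consider the safe moves $\sigma\to\omega$, $\omega\to\iota$ and $\iota\to\sigma^{12}$, each applied to $H$. The product of their multipliers is
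$$\frac{H_\sigma}{H_{\sigma^{12}}+1}\cdot\frac{H_\omega}{H_\omega+1}\cdot\frac{H_\iota}{H_\iota+1}\cdot\frac1\varphi\ge\frac1{4\varphi},$$
so one of them has multiplier at least $K$.

Apply such moves as long as $X<L$. Probabilities strictly increase, so the process stops, and safety ensures that it stops with $L\le X\le L+1$. At most $M^{2k}$ histograms reach a given endpoint in $k$ moves. The ratio of the two probabilities in (16) is thus at most $\sum_{k\ge1}(M^2/K)^k=o(1)$.

**Step 5: summing up.** Since $C_2=\{X\le L+1\}$, (15) and (16) show that the event
$$\{L\le X\le L+1\}\cap\{S_y\le S_2\text{ for all }y\ge3\}$$
has probability $(1-o(1))\mathbb P[C_2]$. On this event, at least one of the $M$ tie-breaking orders produces $E(\omega')$: put $1$ and then $2$ first if $X=L$, and put $2$ first otherwise. Also $\omega\in\mathcal R^+$ and $w(\omega)=(1-o(1))\varphi$. So the gain of $\omega$ is at least $c\varphi\,\mathbb P[C_2]$.

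The losses in (2) fall into three groups.

- Rankings with $m$ last have total loss $o(w(\iota)u(\iota'))$ by (14). The gain of $\iota$ covers them.
- Rankings with $d(\sigma)\ge2$ have total loss $O(\varphi^2\mathbb P[C_2])$. This follows from Lemma 2, since (15) gives $\mathbb P[C_y]\le(1+o(1))\mathbb P[C_2]$ for $y\ge3$.
- The only other member of $\mathcal R^+$ is $\sigma=(1,2,\dots,m-2,m,m-1)$, present when $m\ge4$. On $E(\sigma)$, both $C_{m-1}$ and $S_{m-1}\ge S_2$ hold. Profiles with $S_{m-1}=S_2$ contribute equally to $u(\sigma)$ and $u(\sigma')$, by exchanging $\xi_2$ and $\xi_{m-1}$. Since $w(\sigma)\le\varphi$, (15) shows that the loss of $\sigma$ exceeds its gain by at most $o(\varphi\,\mathbb P[C_2])$.

The gain of $\omega$ exceeds the last two amounts, so $\Gamma>0$ eventually. $\square$

## D Proof of Lemma 7

Let $h_N=t\sqrt N\to h\in[0,\infty)$. In this regime all pairs of candidates matter, and we compute the limit of (2).

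Let $\mathbb P_0$ refer to uniformly random votes, and put $z_\sigma=(H_\sigma-N/M)/\sqrt N$. The likelihood ratio of Mallows votes to uniform votes is $A_Ne^{-h_Nz(d)}$ for some number $A_N>0$. By symmetry, $\zeta_N=\mathbb P_0[W_{aj}]$ does not depend on $(a,j)$, and $u_0=\mathbb P_0[E(\sigma)]$ does not depend on $\sigma$. For $\sigma$ with $a$ first and $j$ last,
$$\frac{u(\sigma)}{A_N}=u_0+\zeta_Nh_N\,\mathbb E_0\Big[\mathbf 1_{E(\sigma)}\frac{e^{-h_Nz(d)}-1}{h_N}\,\Big|\,W_{aj}\Big]. \tag{17}$$

**The conditional limit.** We use the notation of Appendix A, with $q$ uniform and $H_0$ within $O(1)$ of $Nq$. Let $V^*=\lim V$. By (7), the values of $z$ allowed by $W_{aj}$ correspond to the points of $\Lambda/\sqrt N$, with error $O(N^{-1/2})$ uniformly in $\xi$. The vectors $\hat b_3,\dots,\hat b_{M-1}$ converge to a basis of $\{U=V^*=0\}$ within the space of vectors with sum zero. The remaining generator behaves in one of three ways.

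1. If $L/\sqrt N\to0$, then $\hat b_2/\sqrt N\to0$, and the limit of $\hat b_2/(1+L)$ completes a basis of $\mathcal G=\{z:z(\mathrm{sc}_a^*)=z(\mathrm{sc}_j^*)\}$.
2. If $L/\sqrt N\to\ell\in(0,\infty)$, then $\hat b_2/\sqrt N\to-\ell b_1$. Put $\mathcal G=\{U=0,\ V^*\in\ell\mathbb Z\}$.
3. If $L/\sqrt N\to\infty$, only points with $k_2=0$ remain in bounded sets. Put $\mathcal G=\{U=V^*=0\}$.

In each case, (6) and convergence of Riemann sums show that the law of $z$ given $W_{aj}$ converges to a law $\nu_{aj}$ on $\mathcal G$. Its density is proportional to $e^{-M|z|^2/2}$ with respect to Lebesgue measure on the components of $\mathcal G$. Tightness follows from (8) and the bound $\zeta_N\ge c\kappa$ of Lemma 3(b). These give uniform Gaussian tails, so the integrands in (17) are also uniformly integrable.

Define
$$F_{aj}(h)=\int\mathbf 1\big[z(\mathrm{sc}_y^*)<z(\mathrm{sc}_a^*)\text{ for all }y\ne a,j\big]\,e^{-hz(d)}\,d\nu_{aj}(z).$$
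Dividing the inequalities that define $E(\sigma)$ by $(1+L)\sqrt N$ gives this indicator in the limit. Its boundary is null, as the Gaussian description below shows. Let $K_{aj}=(F_{aj}(h)-F_{aj}(0))/h$ if $h>0$, and $K_{aj}=F_{aj}'(0)$ if $h=0$. The conditional expectation in (17) tends to $K_{aj}$. Hence, for $\sigma=(a,x,\dots,j)$,
$$\frac{u(\sigma')-u(\sigma)}{A_N\zeta_Nh_N}\longrightarrow K_{ax}-K_{aj}. \tag{18}$$

**Computing $F_{aj}$.** Consider the Gaussian law with density proportional to $e^{-M|z|^2/2}$ on all vectors with sum zero. Under it, $z(g)$ and $z(\tilde g)$ have covariance $\mathrm{Cov}_0(g,\tilde g)$, the covariance for one uniform ranking. Multiplying the density by $e^{-hz(d)}$ multiplies its mass by $e^{h^2\mathrm{Var}_0(d)/2}$ and shifts the mean of $z(g)$ to $-h\,\mathrm{Cov}_0(g,d)$.

For $v\in\mathbb R^m$ with sum zero, let $g_y^v(\sigma)=v_{\sigma^{-1}(y)}$. A direct calculation gives
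$$\mathrm{Cov}_0(g^v_x,g^{\tilde v}_y)=\frac{\langle v,\tilde v\rangle}{m-1}\Big(\mathbf 1[x=y]-\frac1m\Big).$$
Given that $y$ is in position $k$, the expectation of $d$ is a constant plus $\big((m-y)(k-1)+(y-1)(m-k)\big)/(m-1)$. With $v^{\mathrm B}_k=(m+1)/2-k$, it follows that
$$-\mathrm{Cov}_0(g_y^v,d)=\alpha(v)\Big(\frac{m+1}2-y\Big),\qquad\alpha(v)=\frac{2\langle v,v^{\mathrm B}\rangle}{m(m-1)}.$$

Let $v$ be $s^*$, centered and scaled so that $|v|^2=m-1$. It is nonincreasing and nonconstant, so $\alpha(v)>0$. Put $\theta=h\alpha(v)$ and $Y_y=z(g_y^v)$. After the shift, the differences of the $Y_y$ are distributed as those of $\epsilon_y-\theta y$, where the $\epsilon_y$ are independent standard normal variables. In particular, $Y_a-Y_j\sim\mathcal N(\theta(j-a),2)$ is independent of the vector $(Y_y-(Y_a+Y_j)/2)_{y\ne a,j}$. In case 1, $\mathcal G=\{Y_a=Y_j\}$.

In cases 2 and 3, $s^*$ is plurality. Let $\tilde v$ be the component of $\lim s^\circ$ orthogonal to the constants and to $v$. It is nonzero because $s^\circ_2=1$ and $s^\circ_m=0$. Scale it so that $|\tilde v|^2=m-1$, and put $\tilde\theta=h\alpha(\tilde v)$ and $Z_y=z(g_y^{\tilde v})$. Then $Z$ is independent of $Y$, and
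$$\mathcal G=\{Y_a=Y_j,\ Z_a-Z_j\in D\}$$
for a discrete subgroup $D\subset\mathbb R$ that does not depend on $(a,j)$. Define
$$\psi(x)=\frac{\sum_{r\in D}e^{-(r-x)^2/4}}{\sum_{r\in D}e^{-r^2/4}}.$$
This function is smooth and even. Pairing $r$ with $-r$ gives $\psi(x)\ge e^{-x^2/4}$. Also $\psi\le1$. This is clear if $D=\{0\}$, and otherwise follows from Poisson summation, since all Fourier coefficients of $\psi$ are positive.

The squared cosine between centered plurality and $v^{\mathrm B}$ is $3/(m+1)$. Bessel's inequality therefore gives
$$\theta^2+\tilde\theta^2\le\frac{m+1}3\theta^2\le(m-1)^2\theta^2. \tag{19}$$

In case 1, set $\psi\equiv1$ and $\tilde\theta=0$, so that all these properties still hold. In every case, independence yields
$$F_{aj}(h)=e^{h^2\mathrm{Var}_0(d)/2}\,e^{-\theta^2(j-a)^2/4}\,\psi\big(\tilde\theta(j-a)\big)\,Q_{aj}(\theta), \tag{20}$$
where
$$Q_{aj}(\theta)=\mathbb P\Big[\epsilon_y-\frac{\epsilon_a+\epsilon_j}2<\theta\Big(y-\frac{a+j}2\Big)\text{ for all }y\ne a,j\Big].$$

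**Comparing pairs.** We claim that
$$K_{aj}=K_{ja},\qquad K_{12}>K_{1m},\qquad K_{aj}>K_{a+1,j+1}\quad(a<j<m). \tag{21}$$
Symmetry is clear from (20). Next, $Q_{aj}(\theta)$ is the distribution function of a fixed nondegenerate exchangeable Gaussian vector, evaluated at $\theta$ times the list of offsets $y-(a+j)/2$. This distribution function is symmetric and has positive partial derivatives.

Every entry of the sorted list of offsets strictly decreases when $(1,2)$ is replaced by $(1,m)$. The same holds when $(a,j)$ is replaced by $(a+1,j+1)$. In both cases the sorted list of remaining candidates weakly decreases and the midpoint increases. So both replacements strictly decrease $Q(\theta)$ for $\theta>0$, and strictly decrease $Q'(0)$.

The other factors in (20) are even in $h$ and equal one at zero. This proves (21) when $h=0$. When $h>0$, those factors agree for $(a,j)$ and $(a+1,j+1)$. The ratio of their products for $(1,2)$ and $(1,m)$ is at least
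$$\exp\Big(\frac{(m-1)^2\theta^2-\theta^2-\tilde\theta^2}4\Big)\ge1,$$
by (19). Since $F_{aj}(0)$ does not depend on the pair, (21) follows.

For a confident voter, (18) gives $\Gamma/(A_N\zeta_Nh_N)\to K_{12}-K_{1m}>0$.

For an unconfident voter, (3) gives $w(\sigma)/t\to(2r_a(j)-2r_a(x)-1)/M$. By (2) and (18), $\Gamma/(tA_N\zeta_Nh_N)$ converges to $(m-3)!/M$ times
$$\begin{aligned}
\sum_a\ \sum_{\substack{x<j\\x,j\ne a}}\big(2r_a(j)-2r_a(x)-1\big)(K_{ax}-K_{aj})
&=(m-2)\sum_{a\ne j}\big(m-2r_a(j)\big)K_{aj}\\
&=2(m-2)\sum_{a<j}(m+1-a-j)K_{aj}.
\end{aligned}$$
In the last sum, match each pair with $k=m+1-a-j>0$ to the pair $(a+k,j+k)=(m+1-j,m+1-a)$, whose coefficient is $-k$. This is a bijection between the terms with positive and negative coefficients. By (21), each match contributes a positive amount, and $(1,2)$ belongs to one. Hence $\Gamma>0$ eventually. $\square$
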